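\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}

\title{Online Learning in Communicating MDPs:\\ How Much Does the Diameter Cost?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under full information, a communicating MDP with adversarial losses can be learned at the same $\sqrt T$ rate as the experts problem, provided it has a state in which the agent can wait. For $S$ states, $A$ actions and diameter $D$, Chandrasekaran and Tewari obtained regret $O(D^2\sqrt{TS\log A})$ in time exponential in $S$. How much of this dependence on $D$ and $S$ is necessary? We show that in the same setting the minimax regret is, up to logarithmic factors,
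\[
\min\Big\{T,\ \sqrt{T\big(S+D\sqrt{S\min\{D,S\}}\big)}\Big\}.
\]
Our algorithm uses no oracle. For every fixed $\varepsilon>0$, it attains this rate in polynomial time when $S\le D^{3-\varepsilon}$, and comes within a factor $D^\varepsilon$ of it otherwise. In time $\mathrm{poly}(S,A)\,T^{O(\log\log D)}$ it attains the rate in all cases. The proof shows that every stationary policy is an average of non-stationary policies whose start is delayed by a random element of a generalized arithmetic progression of small rank.
\end{abstract}

\section{Introduction}

We consider an agent that acts for $T$ steps, without resets, in a Markov decision process with $S$ states and $A$ actions. The agent knows the transition probabilities. An oblivious adversary chooses a loss function for each step, and the agent sees the whole function after it has acted. The agent wants its total loss to be close to that of the best stationary policy in hindsight.

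\citet{EKM} obtained $O(\sqrt T)$ regret for this problem when every policy mixes quickly. \citet{CT} replaced mixing by two requirements: the MDP has a finite diameter $D$, and some state has an action that keeps the agent there. They proved a regret bound of $O(D^2\sqrt{TS\log A})$ for an algorithm that keeps one expert for each of the $A^S$ deterministic policies. Their lower bound, $\Omega(\sqrt{TS\log A})$, comes from a deterministic cycle and does not grow with the diameter. They asked for the right dependence on the diameter and the other parameters, and for an efficient algorithm.

A natural guess, suggested by experts with switching costs, is $\sqrt{DST}$. We show that this guess is right for $D\ge S$ and too large for $1\ll D\ll S$. There are three regimes, listed in Table~\ref{tab:rates}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $D\le S^{1/3}$ & $S^{1/3}\le D\le S$ & $D\ge S$\\ \hline
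Upper bound of \citet{CT} & $D^2\sqrt{ST}$ & $D^2\sqrt{ST}$ & $D^2\sqrt{ST}$\\ \hline
Minimax regret (this paper) & $\sqrt{ST}$ & $D^{3/4}S^{1/4}\sqrt T$ & $\sqrt{DST}$\\ \hline
\end{tabular}
\caption{Regret under full information, without logarithmic factors and the trivial cap at $T$.}
\label{tab:rates}
\end{table}

\subsection{Our Contributions}

Define
\[
V=S+D\sqrt{S\min\{D,S\}},\qquad V_r=S\,D^{2^{-r}}+D\sqrt{S\min\{D,S\}},\qquad r^*=\lceil\log_2\log_2(4D)\rceil .
\]
For each integer $1\le r\le r^*$ we give an algorithm with regret $\tilde O(\sqrt{V_rT})$ and running time $\mathrm{poly}(S,A)\,T^{O(r)}$ (Theorem~\ref{thm:upper}). It competes with all stationary policies, including randomized ones, from any start distribution. We also prove a lower bound of $\Omega(\min\{T,\sqrt{VT}\})$, which holds already against deterministic policies (Theorem~\ref{thm:lower}).

Since $V_{r^*}\le2V$, the two theorems determine the minimax regret up to logarithmic factors at every horizon. We also have $V_r\le2V$ whenever $S\le D^{3-2^{1-r}}$, and $V_r\le D^{2^{-r}}V$ always. Taking $r$ constant gives the polynomial-time guarantees in the abstract. Along the way we replace the factor $D^2$ in the bound of \citet{CT} by $\sqrt{D\min\{D,S\}}$, for any finite policy class and with no extra logarithms (Corollary~\ref{cor:finite}).

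\section{Related Work}

The closest work is that of \citet{CT}. We keep their model and their assumption, and their bound is the best published one that we know for this setting. They also give an algorithm that is efficient given a planning oracle, when the start distribution puts mass at least $\alpha$ on every state. Its regret grows as $\alpha^{-1/2}$. For bandit feedback under the same assumption on the dynamics, \citet{DLC} obtain regret $\tilde O(T^{2/3})$ in exponential time and $\tilde O(T^{5/6})$ with an oracle. Deterministic MDPs with bandit feedback were studied by \citet{ADT} and \citet{DH}, and the exponent $2/3$ is optimal there \citep{DDKP}.

Optimizing over state-action distributions with an entropic regularizer is a standard method. See \citet{ZN} for episodic MDPs, and \citet{DGS} and \citet{CWX} for uniformly mixing MDPs. Our Lemma~\ref{lem:arrive} is a variant of the waiting and rejection sampling steps in the Switch\_Policy routine of \citet{CT}. Lemma~\ref{lem:master} uses the fact that experts can be followed with few switches \citep{KV,GVW}.

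The idea that a finite Markov chain is an imprecise clock goes back at least to \citet{AS}, who showed that a chain of exponential stages has the least variable absorption time. Our lower bound uses such a chain. It also uses losses that are constant on blocks, as in lower bounds for switching costs \citep{GVW,AT}, and a tree that keeps the diameter small, as in \citet{JOA}. Deducing near invariance under shifts from a small entropy increment is a technique from the study of random walks \citep{KaVe,BDKY}. Finding progressions and almost-periods in convolutions is a classical theme of additive combinatorics \citep{Ru,CS}, and we build our progression greedily, in the spirit of \citet{TV}. We prove all the statements of this kind that we need.

\section{Preliminaries}

The MDP has state set $\mathcal S$ of size $S\ge2$, action set $\mathcal A$ of size $A\ge2$, known transition probabilities $P(s,a,s')$ and an arbitrary start distribution. The losses $\ell_1,\dots,\ell_T:\mathcal S\times\mathcal A\to[0,1]$ are fixed in advance, and $T\ge2$. At step $t$ the agent sees $s_t$, plays $a_t$ and then sees $\ell_t$. For a stationary, possibly randomized, policy $\pi$, let $q^\pi_t$ be the law of $(s_t,a_t)$ under $\pi$. The regret of an algorithm is
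\[
\E\sum_{t=1}^T\ell_t(s_t,a_t)-\min_\pi\sum_{t=1}^T\langle q_t^\pi,\ell_t\rangle .
\]
The diameter is the maximum, over pairs $s\ne s'$, of the least expected time in which a policy reaches $s'$ from $s$. Throughout, $D$ is an integer upper bound on the diameter. We make the same assumption as \citet{CT}.

\begin{assumption}\label{as:stay}
There are a state $s^*$ and an action $a^*$ with $P(s^*,a^*,s^*)=1$.
\end{assumption}

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants.

We use two standard properties of regularized leaders \citep[Section~2]{SS}. Let $\Psi$ be $1$-strongly convex for some norm on a compact convex set, with $\max\Psi-\min\Psi\le\Psi_0$. Let $F_1,F_2,\dots$ be linear functions of dual norm at most $\Gamma$. Let $g^i$ minimize $\Psi+\eta\sum_{1\le j\le i}F_j$, so that $g^i=g^0$ for $i\le0$. Then for every $g$ in the set and every $k$,
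\begin{equation}\label{eq:ftrl}
\|g^i-g^{i-1}\|\le\eta\Gamma,\qquad \sum_{i=1}^kF_i(g^i)\le\sum_{i=1}^kF_i(g)+\Psi_0/\eta .
\end{equation}

\subsection{Preliminaries on flows and delays}

For a distribution $x$ on $\mathcal S\times\mathcal A$, let $\bar x$ be its state marginal and let $xP$ be the law of the next state. A \emph{flow} is a sequence $(g_t)$ of such distributions, indexed by an interval of integers, with $\bar g_t=g_{t-1}P$. The flows on a given interval form a polytope. For fixed losses, the state-action laws of any algorithm form a flow. A sequence $(x_t)$ is \emph{$k$-predictable} if each $x_t$ is a deterministic function of the losses of the steps before $t-k$.

A \emph{delay law} is a distribution $\lambda$ on the nonnegative integers with a largest support point $w(\lambda)$. Let $\mathcal F_N(\lambda)$ be the set of flows on $\{1-w(\lambda),\dots,N\}$. For $g\in\mathcal F_N(\lambda)$ and $t\in[N]$, put $(\lambda*g)_t=\sum_u\lambda(u)g_{t-u}$. We measure the concentration of $\lambda$ by
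\[
Q_L(\lambda)=\max_z\lambda\big([z,z+L)\big),\qquad \kappa(\lambda)=\min\{D\,Q_1(\lambda),\ Q_{D^2}(\lambda)\}.
\]
We say that $\lambda$ has \emph{slack} $m$ if it is a mixture of uniform distributions on sets $B$ with $|B|\ge m$ and $\max B-\min B<D$.

A \emph{progression of rank $d$} is a set $G=\{\sum_{l=0}^{d-1}i_lj_l:0\le i_l<M_l\}$, where the $j_l$ and $M_l$ are positive integers and all the sums are distinct. It contains $0$ and satisfies $|G-G|\le2^d|G|$. Let $\lambda_G$ be the uniform distribution on $G$. Let $\mathcal G_{N,d}$ be the family of progressions of rank $d$ contained in $[0,N]$. This family includes $\{0\}$ and has at most $(N+1)^{2d}$ members.

\section{Regret Upper Bound}

\begin{theorem}\label{thm:upper}
Let the MDP have diameter at most $D$ and satisfy Assumption~\ref{as:stay}. For each integer $1\le r\le r^*$, Algorithm~\ref{alg:main} runs in time $\mathrm{poly}(S,A)\,T^{O(r)}$ and has regret
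\[
O\Big(\sqrt{V_r\,T\,\log(SA)\,\log^9T}\Big).
\]
\end{theorem}

The bound is trivial for $D>T$, so we assume $D\le T$ in this section and the next.

\subsection{Algorithm Sketch}

The current state of a stationary policy does not determine how long the policy has been running. We will use this to write its flow as an average of flows $\lambda*g$, where $g$ is an arbitrary flow and $\lambda$ is a spread-out delay law from a short list.

A random delay helps the agent in two ways. First, each loss function has only a small effect on each $g_t$, which makes it possible to learn $g$ even though it is non-stationary. Second, an agent that has changed its plan may rejoin the plan with any admissible delay. With slack $m$ this takes $O(D^2/m)$ steps. The quantity $\kappa(\lambda)$ accounts for both effects. We run learners for all the delay laws on the list and combine them by exponential weights.

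The next two subsections consider a run of $N$ steps, numbered $1,\dots,N$, from an arbitrary state. In the analysis we let the run continue after step $N$ with zero losses.

\subsection{Catching a flow}

\begin{lemma}\label{lem:arrive}
For any states $s$ and $z$, there is a procedure that starts in $s$ at time $0$, ends by time $5D$, and either fails or declares success on arriving at $z$. Success is declared only at times in $\{4D,\dots,5D-1\}$, and each of these times has probability exactly $\beta=1/(12D)$.
\end{lemma}
\begin{proof}
Head for $s^*$ with a fastest policy, and fail if it is not reached within $2D$ steps. Wait there until time $2D+\zeta$, where $\zeta$ is uniform on $\{0,\dots,3D-1\}$. Then head for $z$ with a fastest policy. By Markov's inequality, each of the two trips takes at most $2D$ steps with probability at least $1/2$.

Fix $j\in\{4D,\dots,5D-1\}$. If the second trip takes at most $2D$ steps, exactly one value of $\zeta$ makes it end at time $j$. So it ends at time $j$ with some probability $p_j\ge\frac14\cdot\frac1{3D}=\beta$. When this happens, declare success with probability $\beta/p_j$.
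\end{proof}

\begin{lemma}\label{lem:track}
Let $x_1,\dots,x_N$ be a $4D$-predictable sequence of distributions on $\mathcal S\times\mathcal A$, and let $B\subseteq\{0,\dots,D-1\}$ be nonempty. There is an algorithm with expected loss at most
\begin{equation}\label{eq:track}
\frac1{|B|}\sum_{u\in B}\sum_{t=1}^N\langle x_t,\ell_{t+u}\rangle+H\Big(1+\sum_{t=2}^N\|\bar x_t-x_{t-1}P\|_1\Big),\qquad H=\frac{72D^2}{|B|}.
\end{equation}
For $B=\{0\}$ one can take $H=72D\min\{D,S\}$. Up to step $t$, the algorithm uses the losses only through $x_1,\dots,x_{t+4D}$.
\end{lemma}
\begin{proof}
Extend $x$ beyond $N$ as a flow. We define a Markov chain $(Z_t,A_t)$ with marginals $x_t$, which we call the guide. Draw $Z_1\sim\bar x_1$. Given $Z_t$, draw $A_t\sim x_t(\cdot\mid Z_t)$ and $Z'_{t+1}\sim P(Z_t,A_t,\cdot)$. Obtain $Z_{t+1}$ from $Z'_{t+1}$ through a maximal coupling of $x_tP$ and $\bar x_{t+1}$. The guide \emph{jumps} at $t$ if $Z_t\ne Z'_t$. This has probability $\frac12\|\bar x_t-x_{t-1}P\|_1$.

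While the agent is \emph{attached with offset} $u\in B$, it is in state $Z_t$ at time $t+u$. It plays $A_t$ and uses its real next state as $Z'_{t+1}$. When the guide jumps at $t$, and initially with $t=1$, the agent becomes detached and makes an \emph{attempt from $t$}:
\begin{enumerate}
\item It plays a fixed action until time $t+D$, and then simulates the guide up to $Z_{t+5D}$.
\item It runs the procedure of Lemma~\ref{lem:arrive} with target $Z_{t+5D}$.
\item If success is declared at time $t+5D+u$ with $u\in B$, it attaches with offset $u$. Otherwise it makes an attempt from $t+5D$.
\end{enumerate}
The procedure ends by time $t+6D$, so the next attempt can start on time.

Given everything before it, each step of the guide has the stated law, whether it is real or simulated. Given everything before it, including its target, each run of the procedure yields each offset $u\in B$ with probability $\beta$. Hence the outcomes of the attempts can be taken to be i.i.d.\ and independent of the path of the guide. Whether step $t$ of the guide is really played depends only on that path and on which attempts succeed. Given these, its offset is uniform on $B$. So the expected loss in attached steps is at most the first term of \eqref{eq:track}.

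A detached period takes $1/(\beta|B|)$ attempts in expectation, and $k$ attempts take at most $5Dk+D\le6Dk$ steps. Each detached period after the first begins with a jump. This gives the second term.

If $B=\{0\}$ and $S<D$, we use a different attempt. The agent picks $z$ uniformly from $\mathcal S$ and runs the procedure with target $z$, while simulating the guide in real time. It attaches if success is declared at a time when the guide is at $z$. For any path of the guide, this has probability $D\beta/S=1/(12S)$. A detached period then takes at most $60DS$ steps in expectation. The loss in attached steps is at most the total loss of the guide.
\end{proof}

\begin{lemma}\label{lem:master}
Given $M\ge2$ flows $q^1,\dots,q^M$ on $[N]$ that are $4D$-predictable, there is an algorithm with expected loss at most
\[
\min_i\sum_{t=1}^N\langle q^i_t,\ell_t\rangle+O\Big(\sqrt{D\min\{D,S\}\,N\log M}\Big).
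\]
\end{lemma}
\begin{proof}
Let $H=72D\min\{D,S\}$. We may assume $H\le N$. Let $\omega^t(i)\propto\exp(-\eta\sum_{1\le\tau\le t}\langle q^i_\tau,\ell_\tau\rangle)$. These are regularized leaders on the simplex, and \eqref{eq:ftrl} holds for the $\ell_1$ norm with $\Gamma=1$ and $\Psi_0=\log M$.

Apply Lemma~\ref{lem:track} to $B=\{0\}$ and $x_t=\sum_i\omega^{t-4D-1}(i)\,q^i_t$. Since each $q^i$ is a flow, $\|\bar x_t-x_{t-1}P\|_1\le\eta$. Also $\|\omega^t-\omega^{t-4D-1}\|_1\le(4D+1)\eta$. The expected loss therefore exceeds that of the best flow by at most
\[
(\log M)/\eta+(4D+1)\eta N+H(1+\eta N).
\]
Take $\eta=\sqrt{(\log M)/(HN)}$.
\end{proof}

Applying the lemma to the flows $q^\pi$ already improves the bound $O(D^2\sqrt{T\log|\Pi|})$ of \citet{CT}.

\begin{corollary}\label{cor:finite}
Under Assumption~\ref{as:stay}, regret $O\big(\sqrt{D\min\{D,S\}\,T\log|\Pi|}\big)$ is achievable against any finite class $\Pi$ of at least two policies.
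\end{corollary}

\subsection{Learning with a given delay law}

For $1\le m\le D$, put $L_m=8D\lceil D/m\rceil$. Fix a delay law $\lambda$ with slack $m$ and $w(\lambda)\le N$, and write $L=L_m$. Divide time into blocks $I_i=\{(i-1)L+1,\dots,iL\}$. For $g\in\mathcal F_N(\lambda)$, let
\[
F_i(g)=\sum_{t\in I_i\cap[N]}\langle(\lambda*g)_t,\ell_t\rangle,\qquad \Psi(g)=\sum_t\sum_{s,a}g_t(s,a)\log g_t(s,a),\qquad \eta=\sqrt{\frac{\log(SA)}{Q_L(\lambda)}} .
\]

\begin{algorithm}[h]
\DontPrintSemicolon
Draw a set $B$ from the mixture that gives $\lambda$ slack $m$, and let $v=\min B$\;
Let $g^i$ minimize $\Psi+\eta\sum_{1\le j\le i}F_j$ over $\mathcal F_N(\lambda)$, computed once block $i$ is over\;
For $t=(i-1)L+j$ with $j\in[L]$, let $\tilde g^{\,t}=(1-j/L)\,g^{i-3}+(j/L)\,g^{i-2}$ and $x_t=\tilde g^{\,t}_{t-v}$\;
Act by Lemma~\ref{lem:track}, applied to the sequence $(x_t)$ and the set $B-v$\;
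\caption{Learner for a delay law $\lambda$ with slack $m$}
\label{alg:base}
\end{algorithm}

\begin{theorem}\label{thm:base}
The flow of Algorithm~\ref{alg:base} is $4D$-predictable. For every $g\in\mathcal F_N(\lambda)$, its expected loss is at most
\[
\sum_{t=1}^N\langle(\lambda*g)_t,\ell_t\rangle+O\Big(N\sqrt{Q_L(\lambda)\log(SA)}\Big).
\]
\end{theorem}
\begin{proof}
For each $B$, the sequence $(x_t)$ is $8D$-predictable because $L\ge8D$. The first claim then follows from the last sentence of Lemma~\ref{lem:track}. If $L>N$, then $Q_L(\lambda)=1$ and the bound is trivial. So assume $L\le N$.

We use the norm $\|h\|=(\sum_t\|h_t\|_1^2)^{1/2}$, with $h_t=0$ outside the index range. By Pinsker's inequality, $\Psi$ is $1$-strongly convex for this norm. Its range is at most $2N\log(SA)$. Put $\Gamma=\sqrt{LQ_L(\lambda)}$. For any block $I$, the numbers $\lambda(I-\tau)$, $\tau\in\mathbb Z$, are at most $Q_L(\lambda)$ and sum to $L$. By Cauchy--Schwarz,
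\begin{equation}\label{eq:cs}
\sum_{t\in I}\sum_u\lambda(u)\|h_{t-u}\|_1=\sum_\tau\lambda(I-\tau)\|h_\tau\|_1\le\Gamma\|h\| .
\end{equation}
So each $F_i$ has dual norm at most $\Gamma$. By \eqref{eq:ftrl}, the differences $h^i=g^i-g^{i-1}$ satisfy $\|h^i\|\le\eta\Gamma$.

We now bound the two terms of \eqref{eq:track}, averaged over $B$. Let $u$ be uniform on $B$, so that $u\sim\lambda$. The first term is $\E\sum_t\langle x_t,\ell_{t'}\rangle$, where $t'=t+u-v$. If $t'\in I_i\cap[N]$, then $t\in I_{i-1}\cup I_i$, so $\tilde g^{\,t}$ is a convex combination of $g^{i-4}$, $g^{i-3}$ and $g^{i-2}$. Since $t-v=t'-u$,
\[
\langle x_t,\ell_{t'}\rangle\le\langle g^i_{t'-u},\ell_{t'}\rangle+\sum_{j=i-3}^i\|h^j_{t'-u}\|_1 .
\]
Summing over $t'$ and using \eqref{eq:cs}, we see that the first term is at most $\sum_{i\le\lceil N/L\rceil}\big(F_i(g^i)+4\eta\Gamma^2\big)$.

For the second term, let $t\in I_i$. Since $\tilde g^{\,t-1}$ is a flow and $\tilde g^{\,t}-\tilde g^{\,t-1}=h^{i-2}/L$, we have
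\[
\|\bar x_t-x_{t-1}P\|_1\le\|h^{i-2}_{t-v}\|_1/L .
\]
Moreover $I_i-v\subseteq(I_i\cup I_{i+1})-u$. By \eqref{eq:cs}, the expected sum of these quantities over a block is at most $2\eta\Gamma^2/L$. Finally, $H\le72D^2/m\le9L$.

Combining these bounds with \eqref{eq:ftrl}, the expected loss is at most
\[
\sum_iF_i(g)+\frac{2N\log(SA)}\eta+22\,\eta\Gamma^2\lceil N/L\rceil+9L\ \le\ \sum_iF_i(g)+46N\sqrt{Q_L(\lambda)\log(SA)}+9L .
\]
The support of $\lambda$ is covered by at most $2N/L$ intervals of length $L$. So $Q_L(\lambda)\ge L/(2N)$, which gives $L\le\sqrt{LN}\le N\sqrt{2Q_L(\lambda)}$.
\end{proof}

A general delay law can be split according to slack.

\begin{lemma}\label{lem:slack}
Every delay law is a mixture $\lambda=\sum_m\alpha_m\lambda_m$, taken over some of the powers of two $m\le D$, in which $\lambda_m$ has slack $m$ and $\alpha_mQ_{L_m}(\lambda_m)\le34\,\kappa(\lambda)$.
\end{lemma}
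\begin{proof}
For $k\ge0$ and $\theta>0$, let $B_{k,\theta}=\{u\in[kD,(k+1)D):\lambda(u)>\theta\}$. Then $\lambda=\sum_k\int_0^\infty\mathbf 1_{B_{k,\theta}}\,d\theta$. Let $\alpha_m\lambda_m$ be the part of this expression with $m\le|B_{k,\theta}|<2m$, and discard the parts that vanish. Each $\lambda_m$ has slack $m$.

Since $\alpha_m\lambda_m\le\lambda$ and $L_m\le8D^2$, we have $\alpha_mQ_{L_m}(\lambda_m)\le8Q_{D^2}(\lambda)$. For fixed $k$ the sets $B_{k,\theta}$ are nested, so $\lambda_m$ has fewer than $2m$ support points in each window $[kD,(k+1)D)$. An interval of length $L_m$ meets at most $L_m/D+1\le17D/m$ windows. Hence also $\alpha_mQ_{L_m}(\lambda_m)\le34D\,Q_1(\lambda)$.
\end{proof}

\subsection{Putting it together}

The following theorem supplies the list of delay laws. We prove it in Section~\ref{sec:structure}.

\begin{theorem}\label{thm:structure}
Let $1\le r\le r^*$ and $N\le T$. For every stationary policy $\pi$ there is a random pair $(G,g)$, with $G\in\mathcal G_{N,r+3}$ and $g\in\mathcal F_N(\lambda_G)$, such that
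\[
q^\pi_{N+t}=\E\,(\lambda_G*g)_t\quad\text{for all }t\in[N],\qquad\text{and}\qquad \E\,\kappa(\lambda_G)=O\big(V_r\log^8T/N\big).
\]
\end{theorem}

\begin{algorithm}[h]
\DontPrintSemicolon
Play any action at step $1$\;
\For{$N=1,2,4,\dots$ with $N<T$}{
Treat steps $N+1,\dots,2N$ as a run of length $N$, with zero losses after step $T$\;
\For{each $G\in\mathcal G_{N,r+3}$ and each component of $\lambda_G$ given by Lemma~\ref{lem:slack}}{
Maintain the flow that Algorithm~\ref{alg:base} would produce for this component if started in $s^*$\;
}
Act by Lemma~\ref{lem:master}, applied to these flows\;
}
\caption{Algorithm for communicating MDPs, with parameter $r$}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a run, and let $\mathcal L$ be the least total loss among its flows. Take any $G\in\mathcal G_{N,r+3}$ and $g\in\mathcal F_N(\lambda_G)$. Apply Theorem~\ref{thm:base} to each component of $\lambda_G$, with the restriction of $g$ as comparator, and average with the weights $\alpha_m$. By Lemma~\ref{lem:slack} and concavity of the square root,
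\[
\sum_m\alpha_m\sqrt{Q_{L_m}(\lambda_m)}\le\sqrt{34\,\kappa(\lambda_G)\log_2(2D)} .
\]
Therefore
\[
\mathcal L\le\sum_{t=1}^N\langle(\lambda_G*g)_t,\ell_{N+t}\rangle+O\Big(N\sqrt{\kappa(\lambda_G)\log(SA)\log T}\Big).
\]
Take the expectation over the pair given by Theorem~\ref{thm:structure}. By Jensen's inequality,
\[
\mathcal L\le\sum_{t=N+1}^{2N}\langle q^\pi_t,\ell_t\rangle+O\Big(\sqrt{V_rN\log(SA)\log^9T}\Big).
\]
There are $M\le(N+1)^{2r+6}\log_2(2D)$ flows, so $\log M=O(\log^2T)$. Since $D\min\{D,S\}\le V_r$, the error term of Lemma~\ref{lem:master} is of no larger order. Summing over $N=1,2,4,\dots$ proves the regret bound.

We turn to the running time. We count sampling from an explicit distribution as one operation, and the polynomial may depend on the bit length of $P$. Fastest policies are found by linear programming, and the probabilities $p_j$ of Lemma~\ref{lem:arrive} by dynamic programming.

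Each $g^i$ minimizes a strongly convex function over an explicit polytope of polynomial size. The ellipsoid method finds it to inverse polynomial accuracy in polynomial time. This accuracy suffices, because moving each $x_t$ by $1/(ND^2)$ in $\ell_1$ changes \eqref{eq:track} by $O(1)$.

Given the $g^i$, the memory of Algorithm~\ref{alg:base} consists of the set $B$, a state of the guide and a constant number of counters. There are at most $N+1$ distinct sets $B$ in Lemma~\ref{lem:slack}, so the memory takes polynomially many values. The flow of the algorithm can thus be computed by propagating the joint law of its memory and its state. We do this for $T^{O(r)}$ learners.
\end{proof}

\section{Stationary Policies as Delayed Flows}\label{sec:structure}

Let $K$ be the transition matrix on $\mathcal S$ induced by $\pi$, and let $(X_t)_{t\ge0}$ be the corresponding chain started at a state $x$. Let $n\ge2$. Let $U$ and $U'$ be uniform on $[n]$, independent of each other and of the chain. Put $Y=X_U$ and $Z=X_{U+U'}$. Given $(Y,Z)$, the times $U$ and $U'$ are independent, with laws
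\[
\nu(u)\propto K^u(x,Y),\qquad \nu'(u)\propto K^u(Y,Z),\qquad u\in[n].
\]
For a distribution $\nu$ on $\mathbb Z$, let $\Delta_\nu(j)=\sum_u|\nu(u)-\nu(u-j)|$. The function $\Delta=\max\{\Delta_\nu,\Delta_{\nu'}\}$ is determined by $(Y,Z)$. It is even and subadditive, and $\Delta(0)=0$.

We need three lemmas. The first finds many shifts with small $\Delta$ among the gaps between visits to $Y$. The second arranges such shifts into a progression. The third turns approximate invariance under the progression into an exact factorization.

\begin{lemma}\label{lem:returns}
Let $\Lambda=200\log^{3/2}(en)$. With probability at least $1/2$ over $(Y,Z)$, there is a set $W\subseteq[n]$ with $|W|\ge n/(8S)$ such that every positive $j\in W-W$ satisfies $\Delta(j)\le\Lambda\sqrt{j/n}$.
\end{lemma}

\begin{lemma}\label{lem:prog}
Let $\Delta:\mathbb Z\to[0,\infty)$ be even and subadditive, with $\Delta(0)=0$. Let $\delta>0$, $0<n_0\le n$ and $d=r+3$. Let $W\subseteq[n]$ be nonempty, with $\Delta(j)\le\delta\sqrt{j/n_0}$ for every positive $j\in W-W$. Put $\sigma=n/(n_0|W|)$. Then there is a progression $G$ of rank $d$ such that $\Delta\le(d+2\log_2n)\delta$ on $G-G$ and
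\[
\kappa(\lambda_G)\le24\min\Big\{D\sigma,\ \sqrt{D^3\sigma/n_0}+D^{2^{-r}}\sigma\Big\}.
\]
\end{lemma}

\begin{lemma}\label{lem:factor}
Let $G$ be a progression of rank $d$. Let $\nu,\nu'$ be distributions on $\mathbb Z$ with $\Delta_\nu,\Delta_{\nu'}\le2^{-d-3}$ on $G-G$. Then $\nu*\nu'\ge f*\lambda_G$ pointwise, for some $f\ge0$ of total mass at least $1/32$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For $N$ below any absolute constant, $G=\{0\}$ suffices. So we may put $k=\lceil64\log N\rceil$ and $n=\lfloor N/(2k)\rfloor$, and assume $n\ge2$. Let
\[
d=r+3,\qquad \delta=\frac{2^{-d-3}}{d+2\log_2n},\qquad n_0=\frac{n\delta^2}{\Lambda^2}.
\]
Since $2^d=O(\log T)$, we have $N/n_0=O(\log^8T)$.

On the event of Lemma~\ref{lem:returns}, Lemma~\ref{lem:prog} applies with $\sigma\le8S/n_0$. It gives a progression $G$ with
\[
\kappa(\lambda_G)=O\big(\min\{DS,\ D^{3/2}S^{1/2}+SD^{2^{-r}}\}/n_0\big)=O(V_r/n_0).
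\]
Given $(Y,Z)$, the law of $U+U'$ is $\nu*\nu'$. By Lemma~\ref{lem:factor}, on this event a part of that law of mass at least $1/32$ is a mixture of translates of $\lambda_G$. We call these components successful. We write all the remaining mass, on and off the event, as a mixture of translates of $\lambda_{\{0\}}$.

Let $\phi^x_t$ be the state-action law $t\ge0$ steps after $\pi$ is started at $x$. For $t\ge2n$, the Markov property gives $\phi^x_t=\E\,\phi^Z_{t-U-U'}$. Let $\xi+G$ be the support of a random component of the mixture above. Then $\xi\ge0$, $\xi+\max G\le2n$, and
\[
\phi^x_t=\E\sum_u\lambda_G(u)\,\phi^Z_{t-\xi-u}\qquad(t\ge2n).
\]
The component is successful with probability at least $1/64$. Otherwise $G=\{0\}$, and we can apply the same identity to $\phi^Z_{t-\xi}$.

Start from $q^\pi_{N+t}=\E\,\phi^{s_1}_{N+t-1}$. Apply the identity until the first success, but at most $k$ times. This is allowed because $2kn\le N$. Now let $\xi$ be the sum of the shifts, and let $(G,Z)$ come from the last application. We have $\xi+\max G\le N$. So $G\in\mathcal G_{N,d}$, and $g_t=\phi^Z_{N+t-1-\xi}$ defines a flow in $\mathcal F_N(\lambda_G)$ with $q^\pi_{N+t}=\E(\lambda_G*g)_t$. All $k$ applications fail with probability at most $(63/64)^k\le1/N$, and $\kappa\le1$ always. Hence $\E\,\kappa(\lambda_G)\le O(V_r/n_0)+1/N$.
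\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:returns}]
We first treat the visits to $Y$ after time $U$. Let $Y_i=X_{U+i}$ if $i<U'$, and let $Y_i=\bot$ otherwise. Let $\mathcal H_i$ be generated by $Z,Y_0,\dots,Y_i$, and let $m_i$ be the law of $U'$ given $\mathcal H_i$. Then $(m_i)$ is a martingale and $m_0=\nu'$.

If $Y_j\ne\bot$, the Markov property gives $m_j(u)\propto K^{u-j}(Y_j,Z)$ on $j<u\le n$. So if $Y_j=Y$, then $m_j$ is $\nu'$ shifted by $j$ and conditioned on $[n]$. The conditioning moves it by $2\nu'((n-j,n])$ in $\ell_1$. Thus, for $1\le j\le\tau<n$,
\begin{equation}\label{eq:phi}
Y_j=Y\quad\Longrightarrow\quad\Delta_{\nu'}(j)\le\Phi_\tau:=\max_{i\le\tau}\|m_i-m_0\|_1+2\nu'\big((n-\tau,n]\big).
\end{equation}

We bound $\E\Phi_\tau$ using the Shannon entropy $\Ent$. Consider the events
\[
E=\{U>\tau,\ U'\le n-\tau\},\qquad E'=\{U\le n-\tau,\ U'>\tau\}.
\]
Both have probability $1-\theta$, where $1/n\le\theta\le2\tau/n$. Let $h$ be the conditional entropy of $U'$ given $(Y,Z)$ under the measure conditioned on $E$.

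Under the measure conditioned on $E'$, the law of $U'$ given $\mathcal H_\tau$ depends only on $(Y_\tau,Z)$. Also, $(U'-\tau,Y_\tau,Z)$ given $E'$ has the same law as $(U',Y,Z)$ given $E$. Since conditioning on $\mathbf 1_{E'}$ cannot increase entropy, $\Ent(U'\mid\mathcal H_\tau)\ge(1-\theta)h$. On the other hand, revealing $\mathbf 1_E$ first shows that
\[
\Ent(U'\mid\mathcal H_0)\le\theta\log(e/\theta)+\theta\log n+(1-\theta)h .
\]
Subtracting,
\[
\E\,\mathrm{KL}(m_\tau\,\|\,m_0)=\Ent(U'\mid\mathcal H_0)-\Ent(U'\mid\mathcal H_\tau)\le4(\tau/n)\log(en).
\]
Pinsker's inequality gives $\E\|m_\tau-m_0\|_1^2\le8(\tau/n)\log(en)$. Apply Doob's $L^2$ inequality to the submartingale $\|m_i-m_0\|_1$, and note that $\E\,\nu'((n-\tau,n])=\tau/n$. We obtain
\[
\E\Phi_\tau\le8\sqrt{(\tau/n)\log(en)} .
\]

Let $\tau$ range over $n-1$ and the powers of two below it. There are at most $2\log(en)$ such values, and every $1\le j<n$ satisfies $j\le\tau\le2j$ for one of them. By Markov's inequality, the probability that $\Phi_\tau>\Lambda\sqrt{\tau/(2n)}$ for some such $\tau$ is at most $24\log^{3/2}(en)/\Lambda\le1/8$. By \eqref{eq:phi}, with probability at least $7/8$,
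\begin{equation}\label{eq:fwd}
\Delta_{\nu'}(j)\le\Lambda\sqrt{j/n}\quad\text{for all }1\le j<U'\text{ with }X_{U+j}=Y .
\end{equation}

For the visits before time $U$, let instead $Y_i=X_{U-i}$ for $i<U$ and $Y_i=\bot$ otherwise. Let $m_i$ be the law of $U$ given $Z,Y_0,\dots,Y_i$. Now $m_0=\nu$, and $m_j(u)\propto K^{u-j}(x,Y_j)$ on $j<u\le n$ when $Y_j\neq\bot$. The same argument, with the roles of $U,U'$ and of $E,E'$ exchanged, shows that with probability at least $7/8$,
\begin{equation}\label{eq:bwd}
\Delta_\nu(j)\le\Lambda\sqrt{j/n}\quad\text{for all }1\le j<U\text{ with }X_{U-j}=Y .
\end{equation}

Fix the path of the chain. Call $(u,u')\in[n]^2$ \emph{regular} if \eqref{eq:fwd} and \eqref{eq:bwd} hold when $(U,U')=(u,u')$. Group the regular pairs into at most $2nS$ classes according to the value of $(u+u',X_u)$. Classes of size less than $n/(8S)$ contain at most $n^2/4$ pairs in total. So with overall probability at least $3/4-1/4$, the pair $(U,U')$ is regular and its class has size at least $n/(8S)$.

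Let $W$ be the set of first coordinates in this class. All pairs in the class give the same $(Y,Z)$. Let $u_1<u_2$ lie in $W$, and put $j=u_2-u_1$. Then \eqref{eq:fwd} for the pair of $u_1$ bounds $\Delta_{\nu'}(j)$, and \eqref{eq:bwd} for the pair of $u_2$ bounds $\Delta_\nu(j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prog}]
If $\sigma>1/2$, take $G=\{0\}$. Otherwise $|W|\ge2$. Let $\mathcal J$ be the set of positive elements of $W-W$, and let $j_*=\min\mathcal J$. Then $j_*\le2n/|W|=2\sigma n_0\le n_0$. By subadditivity,
\begin{equation}\label{eq:mult}
\Delta(ij)\le\delta\qquad\text{for } j\in\mathcal J\text{ and }|i|\le\sqrt{n_0/j}.
\end{equation}

\emph{Step 1: a long arithmetic progression.} We maintain an integer $p$ and a real number $R$ with the following property: after $s$ moves, every multiple of $p$ in $(-R,R)$ has $\Delta\le(s+1)\delta$. By \eqref{eq:mult}, we may start with $p=j_*$ and $R=\sqrt{n_0j_*}$. There are two moves. Since $\Delta$ is even, it suffices to check them on nonnegative multiples.
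\begin{enumerate}
\item[(a)] If some $j\in\mathcal J$ is divisible by $p$ and satisfies $4R^2/n_0\le j\le R$, replace $R$ by $2R$. Indeed, a multiple of $p$ in $[0,2R)$ equals $ij+z'$, where $z'$ is a multiple of $p$ in $[0,R)$ and $0\le i\le2R/j\le\sqrt{n_0/j}$.
\item[(b)] If some $j\in\mathcal J$ is not divisible by $p$, and $b=p/\gcd(p,j)$ satisfies $b<\min\{\sqrt{n_0/j},R/j\}$, replace $p$ by $\gcd(p,j)$. Indeed, a multiple $z\in[0,R)$ of $\gcd(p,j)$ is congruent modulo $p$ to $ij$ for some $0\le i<b$, and $|z-ij|<R$.
\end{enumerate}
Move (a) requires $R\le n_0/4$, and move (b) at least halves $p$. So each occurs at most $\log_2n$ times. Continue until neither applies. At that point $p\le j_*\le R$ and $R^2/n_0\ge j_*$. Put $j_0=p$ and $M_0=\lceil R/p\rceil$.

\emph{Step 2: the other generators.} Let $j_1$ be the least element of $\mathcal J\cap[1,R]$ that is not divisible by $p$, and put $h=j_1$. If there is no such element, put $h=R$ and $j_1=1$. Let
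\[
M_1=\big\lceil\min\{\sqrt{n_0/h},\ R/h\}\big\rceil ,
\]
which equals $1$ in the second case. The numbers $ij_1$ with $0\le i<M_1$ are less than $R$. They are distinct modulo $p$, because move (b) does not apply.

Put $\rho_1=2R$. For $l=2,\dots,r+2$, let $j_l$ be the least element of $\mathcal J\cup\{n,n+1,\dots\}$ that is at least $\rho_{l-1}$, and put
\[
M_l=\big\lceil\sqrt{n_0/j_l}\,\big\rceil,\qquad \rho_l=M_lj_l .
\]
If $j_l\notin\mathcal J$, then $M_l=1$.

By induction on $l\ge1$, the sums $i_0j_0+\dots+i_lj_l$ with $0\le i_k<M_k$ are distinct and lie in $[0,\rho_l)$. Those with $i_1=0$ lie in $[0,\rho_l-p]$ and are at least $p$ apart. So we have defined a progression $G$ of rank $d$. By Step 1 and \eqref{eq:mult}, we have $\Delta\le(1+2\log_2n)\delta+(d-1)\delta$ on $G-G$, as required.

Put $x_1=1/M_0$, $x_l=1/(M_0M_2\cdots M_l)$ for $l\ge2$, and $y=x_2/M_1$. Then
\begin{equation}\label{eq:Q}
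Q_1(\lambda_G)\le y,\qquad Q_{D^2}(\lambda_G)\le\lceil D^2/p\rceil\,x_{r+2},
\end{equation}
where the second bound follows by conditioning on $i_1$.

\emph{Step 3: counting the points of $W$.} Let $c(\rho)$ be the largest number of points of $W$ in a half-open interval of length $\rho$. The gaps of $W$ are at least $p$, so
\begin{equation}\label{eq:c1}
c(2R)\le2M_0 .
\end{equation}
Two points of $W$ at distance less than $h$ differ by a multiple of $p$. Since move (a) does not apply, they differ by less than $4R^2/n_0$. Both $h$ and $4R^2/n_0$ are at least $p$, so $c(h)\le2\min\{h,4R^2/n_0\}/p$. An interval of length $2R$ is covered by at most $3R/h$ intervals of length $h$. With $\gamma=R/\sqrt{n_0h}$, we get
\begin{equation}\label{eq:c2}
c(2R)\le\frac{24R}p\min\{1,\gamma^2\}\le\frac{24R}p\min\{\gamma,\gamma^2\}\le\frac{24R}{p}\cdot\frac{RM_1}{n_0}\le\frac{24\,pM_0^2M_1}{n_0}.
\end{equation}

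For $l\ge2$, two points of $W$ at distance less than $j_l$ are at distance less than $\rho_{l-1}$. Hence $c(j_l)\le c(\rho_{l-1})$ and $c(\rho_l)\le M_l\,c(\rho_{l-1})$. Also $|W|\le\lceil n/j_l\rceil\,c(j_l)$ and $\lceil n/j_l\rceil\le2(n/n_0)M_l^2$. Together these give
\[
1\le2\sigma\,M_l^2\,(M_2\cdots M_{l-1})\,c(2R),
\]
where the product is empty for $l=2$. Insert \eqref{eq:c1} for general $l$, and \eqref{eq:c2} for $l=2$. Using $p\le2\sigma n_0$, we obtain
\begin{equation}\label{eq:rec}
x_l^2\le4\sigma x_{l-1},\qquad x_2y\le48\,\sigma p/n_0\le96\,\sigma^2 .
\end{equation}

\emph{Step 4: bounding $\kappa=\kappa(\lambda_G)$.} We use \eqref{eq:Q} and \eqref{eq:rec}. Since $y\le x_2$, we have $\kappa\le Dy\le10D\sigma$. For the other bound there are three cases.
\begin{itemize}
\item If $p\le D^2$, then $\kappa^2\le Dy\cdot2D^2x_2/p\le96D^3\sigma/n_0$.
\item If $p>D^2$ and $x_2\ge4\sigma D$, then $\kappa\le Dy\le24\sigma$.
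\item If $p>D^2$ and $x_2<4\sigma D$, apply $x_l/(4\sigma)\le\sqrt{x_{l-1}/(4\sigma)}$ for $l=3,\dots,r+2$. This gives $\kappa\le x_{r+2}\le4\sigma D^{2^{-r}}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Call $u$ \emph{good for $\nu$} if $\nu(u+z)\ge\nu(u)/2$ for all but at most $|G|/4$ of the elements $z\in G-G$. For a fixed $z\in G-G$,
\[
\nu\{u:\nu(u+z)<\nu(u)/2\}\le2\sum_u\big(\nu(u)-\nu(u+z)\big)_+=\Delta_\nu(z)\le2^{-d-3}.
\]
Since $|G-G|\le2^d|G|$, Markov's inequality shows that the good points have $\nu$-mass at least $1/2$. The same holds for $\nu'$.

Let $f(t)$ be the sum of $\nu(u)\nu'(u')/8$ over all $u$ good for $\nu$ and $u'$ good for $\nu'$ with $u+u'=t$. Then $f$ has mass at least $1/32$. For every $w\in G$,
\[
(\nu*\nu')(t+w)=\sum_{u+u'=t}\frac1{|G|}\sum_{z\in G}\nu(u+z)\,\nu'(u'+w-z)\ge f(t).
\]
Indeed, $z$ and $w-z$ lie in $G-G$. So when $u$ and $u'$ are good, at least half of the terms of the inner sum are at least $\nu(u)\nu'(u')/4$. Thus $f(t-w)\le(\nu*\nu')(t)$ for all $t$ and all $w\in G$. Average over $w$.
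\end{proof}

\section{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $S\ge3000$, $A\ge3$, $D\ge20\log_2S$ and $T\ge2$. There is an MDP with at most $S$ states, $A$ actions and diameter at most $D$, satisfying Assumption~\ref{as:stay}, with the following property. For every algorithm, some loss sequence forces regret $\Omega(\min\{T,\sqrt{VT}\})$ against the deterministic stationary policies.
\end{theorem}
\begin{proof}
We give one MDP for each of the two terms of $V$, and use the one with the larger bound. The actions are $-1$, $0$ and $+1$, and any further actions are copies of $0$. Action $0$ leads to $s^*$ from every state. The state $s^*$ is the root of a balanced binary tree, in which the actions $\pm1$ choose a child. The losses are random, and we bound the expected regret. We use the fact that a sum of $k$ independent uniform signs has expected absolute value at least $\sqrt{k/2}$.

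\emph{The term $S$.} This is the cycle of \citet{CT} with a tree attached. The leaves of the tree are $\lfloor S/2\rfloor$ states arranged in a cycle, and both actions $\pm1$ advance along it. The diameter is at most $1+\lceil\log_2S\rceil\le D$. Start on the cycle, and let $\ell_t(s,a)=(1-a\xi_t)/2$ for independent uniform signs $\xi_t$. Every algorithm has expected loss $T/2$. Consider the policy that plays, in each state of the cycle, the majority sign over its visits to that state. Its expected loss is $T/2-\Omega(\min\{T,\sqrt{ST}\})$. This proves the theorem for $T\le S$, so assume $T>S$ from now on.

\emph{The MDP for the second term.} Put
\[
D'=\lfloor D/20\rfloor,\quad p=\min\{D',\lfloor S/1536\rfloor\},\quad J=\big\lfloor\sqrt{S/(384p)}\big\rfloor\ge2,\quad k=64J,\quad n=kJ,\quad\epsilon=n/T .
\]
A \emph{track state} $(i,z,b)$ has a layer $i\in\{0,\dots,n-1\}$, a position $z\in\mathbb Z_p$ and a lane $b\in\{\pm1\}$. Layer $i$ belongs to group $\lfloor i/k\rfloor$. Under an action $a=\pm1$, the position increases by one. The layer increases by one with probability $\epsilon$, unless it is the last layer. The lane becomes $a$ if the move enters a new group, and is unchanged otherwise.

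The leaves of the tree are $2n$ \emph{gates} $(i,b)$. Under the actions $\pm1$, the agent stays at the gate with probability $1-1/D'$. Otherwise it moves to $(i,z,b)$ with $z$ uniform. The start state is $(0,1,+1)$.

There are at most $6np\le S$ states. To reach a given track state, go to $s^*$, descend to the gate with the right layer and lane, enter the track and walk at most $p$ steps. One such try takes at most $1+\lceil\log_2(2n)\rceil+D'+p\le D/5$ steps in expectation. It fails only if the layer advances, which has probability at most $\epsilon p\le1/6$. States of the tree are reached directly. So the diameter is at most $D$.

\emph{The losses.} Let $h=\lfloor\min\{D'p/4,\ T/(1024J)\}\rfloor$. Our assumptions give $h\ge1$. Divide time into blocks of length $h$ and draw an independent uniform sign for each block. Let $\xi_t$ be the sign of the block that contains $t$. A track state $(i,z,b)$ is \emph{in phase} at time $t$ if $z\equiv t\pmod p$. Its loss is then $1/2-b\xi_t/4$ for every action. All other losses are $1$.

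\emph{Loss of an algorithm.} Let $v_t$ be the lane of the agent if it is in phase at time $t$, and let $v_t=0$ otherwise. Its loss at time $t$ is $\frac12+\frac12\mathbf 1[v_t=0]-\frac14\xi_tv_t$. Let $N_0$ count the steps with $v_t=0$. Let $N_e$ count the \emph{entries}, which are the moves from a gate to an in-phase state. Let $N_c$ count the \emph{crossings}, which are the in-phase moves along the track into a new group.

Let $t_0$ be the first step of the block of $t$. Then $v_{t_0}$ is independent of $\xi_t$, so $\E\,\xi_tv_t\le\E|v_t-v_{t_0}|$. If $v_t=0$, then $|v_t-v_{t_0}|\le1$. If $v_t\notin\{0,v_{t_0}\}$, then the block contains an entry or a crossing. So the expected total loss is at least
\[
\frac T2+\frac14\E N_0-\frac h2\,\E(N_e+N_c).
\]
A step at a gate leads to an entry with probability at most $1/(D'p)$. Hence $\E N_e\le\E N_0/(D'p)$. Every crossing, except possibly the first after an entry, uses up $k$ advances of the layer. Hence $\E N_c\le\E N_e+\epsilon T/k=\E N_e+J$. Since $h\le D'p/4$, the expected loss is at least $T/2-hJ/2$.

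\emph{Loss of the best policy.} For $1\le j<J$, let $\mathcal T_j$ be the union of the blocks contained in
\[
\{t:(j+\tfrac14)T/J\le t-1\le(j+\tfrac34)T/J\}.
\]
It consists of at least $T/(4Jh)$ blocks. Let $b_j$ be the sign of $\sum_{t\in\mathcal T_j}\xi_t$, with ties going to $+1$, and let $b_0=b_J=+1$. Consider the deterministic stationary policy that plays $b_{j+1}$ throughout group $j$. It is always in phase, and its lane in group $j$ is $b_j$.

Its layer at time $t$ is a $\mathrm{Binomial}(t-1,\epsilon)$ variable capped at $n-1$, independent of the signs. The binomial has variance at most $n=k^2/64$. By Chebyshev's inequality, at each time $t\in\mathcal T_j$ the policy is in group $j$ with probability at least $3/4$. Moreover $\E\,\xi_tb_0=0$. For $1\le j<J$, the quantity $\E\,\xi_tb_j$ is zero if $t\notin\mathcal T_j$ and nonnegative if $t\in\mathcal T_j$. So the expected loss of the policy is below $T/2$ by at least
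\[
\frac3{16}\sum_{j=1}^{J-1}\E\Big|\sum_{t\in\mathcal T_j}\xi_t\Big|\ge\frac3{16}\cdot\frac J2\cdot h\sqrt{\frac T{8Jh}}\ge\frac{\sqrt{hJT}}{32}.
\]
Since $hJ\le T/1024$, the expected regret is at least $\sqrt{hJT}/32-hJ/2\ge\sqrt{hJT}/64$. Finally, $hJ=\Omega(\min\{T,DpJ\})$ and $DpJ=\Omega\big(D\sqrt{S\min\{D,S\}}\big)$.
\end{proof}

\section{Conclusion}

We determined, up to logarithmic factors, the minimax regret of online learning with full information in communicating MDPs that have a waiting state. The diameter has no effect on the rate until it reaches $S^{1/3}$. The regret then grows as $D^{3/4}$ until $D=S$, and as $\sqrt D$ afterwards. For any fixed $\varepsilon>0$, polynomial time suffices for the optimal rate when $S\le D^{3-\varepsilon}$, and for a rate within a factor $D^\varepsilon$ of it in general.

Some questions remain. We do not know whether the factor $D^\varepsilon$ can be removed in polynomial time, and our polynomials have high degree. We did not optimize the logarithmic factors, and our lower bound does not grow with $A$. We also do not know the optimal first-order bound, in which the loss of the best policy replaces $T$. Finally, Theorem~\ref{thm:structure} does not depend on the feedback, so it may help to find the right dependence on $D$ and $S$ in the bandit problem.

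\end{document}
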